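# The number of *n*-of-*m* rules needed to approximate a threshold unit on uniform inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained unit is often explained by a set of *n*-of-*m* rules, any one of which switches it on. This article determines how large such a set must be. The setting is a single threshold unit with $k$ uniformly random Boolean inputs and arbitrary real weights, described by a flat disjunction of rules in which no rule repeats an input. The worst-case trade-off between size and error is a staircase. There are constants $0=\varepsilon_0<\varepsilon_1=1/4<\varepsilon_2\le\varepsilon_3\le\cdots$, tending to $1/2$, such that for each fixed error strictly between $\varepsilon_{J-1}$ and $\varepsilon_J$ the number of rules required is $\exp\Theta(k^{1/(2J)})$. For every error $\varepsilon\le1/5$ it is $\exp\Theta(\min\{k,\sqrt k/\varepsilon\})$, a bound that ordinary conjunctions already achieve. For some units, polynomially many rules do only $o(1)$ better than chance. For individual units with bounded normalized bias and no dominant weight, a ratio of large to small weights characterizes when polynomially many rules suffice at every fixed error. In contrast, decision trees with *n*-of-*m* tests have polynomial size for every unit and every fixed positive error.

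*Keywords:* Neural networks; Rule extraction; *n*-of-*m* rules; Threshold units; Fidelity; Lower bounds

## 1. Rule sets

A symbolic explanation of a network should be short, and it should agree with the network. Much work on rule extraction pursues both aims with *n*-of-*m* rules, which are true when at least $n$ of $m$ listed terms are true. One such rule can replace exponentially many conjunctions, and it closely resembles the unit that it describes.

Alexander and Mozer (1999) showed how to find the *n*-of-*m* template nearest to a unit's weights. Their rules are compact and purely symbolic, but may fit poorly. Towell and Shavlik (1993) allow several groups of weights and obtain a closer fit, but typically leave numbers in the result instead of listing the symbolic cases. Alexander and Mozer regarded these methods as two points on a curve relating complexity to expressiveness.

What does the curve look like? Consider a unit with weights and bias

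$$2\quad 1\quad 1\quad 1\quad {-2},$$

which computes $AND[x_1,\ 2\text{ of }(x_2,x_3,x_4)]$. The single rule 3 of $(x_1,x_2,x_3,x_4)$ agrees with it on 15 of the 16 inputs. One might expect a modest number of rules to describe larger versions equally well.

This expectation is wrong. If the majority is taken over a large number $k$ of inputs, then any $2^{o(\sqrt k)}$ rules agree with the unit on at most $3/4+o(1)$ of the inputs. The rule "$x_1$" alone achieves $3/4$.

The cause is that a rule responds mainly to groups of inputs whose size is comparable to its own length. This article makes that statement quantitative, matches it with a construction, and derives the curve.

## 2. A scale-based approach to counting rules

Throughout, $x$ is uniform on $\{-1,+1\}^k$. A *unit* $f$ has net input $L(x)=w\cdot x+b$. It outputs 1 if $L(x)\ge0$ and 0 otherwise.

A *rule* fires when $t\cdot x\ge\theta$, where $t\in\{-1,0,1\}^k$. Its *length* is the number of nonzero entries of $t$. These are exactly the *n*-of-*m* expressions on distinct inputs, together with the constants.

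A *rule set* $g$ outputs 1 when at least one of its rules fires. Its *error* is $\Pr[g\ne f]$, and its *fidelity* is one minus its error. It is *sign-consistent* if every term has the sign of the corresponding weight. All rule sets constructed below are sign-consistent, while the lower bounds allow arbitrary signs.

Let $N(f,\varepsilon)$ be the least number of rules with error at most $\varepsilon$. Let $N(k,\varepsilon)$ be its maximum over units with $k$ inputs. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constant factors.

The steps of the curve come from a problem that does not involve $k$. For independent real random variables $Y_0,\dots,Y_J$, define

$$\mathcal E(Y_0,\dots,Y_J)=\inf_{A_0,\dots,A_J}\Pr\Big[\mathbf 1\Big\{\sum_jY_j\ge0\Big\}\ne\mathbf 1\{Y_j\in A_j\text{ for some }j\}\Big].$$

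Each $A_j$ is an upper half-line, open or closed, or is $\emptyset$ or $\mathbb R$. Thus $\mathcal E$ is the least error in predicting the sign of a sum by a disjunction of separate tests on its parts. Put

$$\varepsilon_J=\sup\ \mathcal E(Y_0,\sigma_1G_1,\dots,\sigma_JG_J).$$

Here the $G_j$ are independent standard normal variables. The supremum is over all $\sigma_j\ge0$ and all net inputs $Y_0$ of units with finitely many inputs.

**Theorem 1.** *The constants satisfy*

$$0=\varepsilon_0<\varepsilon_1=\tfrac14<\varepsilon_2\le\varepsilon_3\le\cdots,\qquad \tfrac12-\varepsilon_J\asymp\sqrt{\frac{\ln(2J)}{J}}\quad(J\ge1).$$

*For every fixed $\varepsilon$ with $\varepsilon_{J-1}<\varepsilon<\varepsilon_J$,*

$$\ln N(k,\varepsilon)=\Theta\big(k^{1/(2J)}\big)\qquad(k\to\infty),$$

*with implied constants depending on $\varepsilon$.*

The exponent of $k$ therefore stays at $1/2$ for all fixed fidelities strictly between 75% and 100%. Just below 75% it drops to $1/4$, and it drops infinitely often thereafter.

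At high fidelity the dependence on the error can also be determined.

**Theorem 2.** *For all sufficiently large $k$ and all $0\le\varepsilon\le1/5$,*

$$\ln N(k,\varepsilon)\asymp\min\{k,\ \sqrt k/\varepsilon\}.$$

*The upper bound uses only conjunctions. The lower bound holds for the conjunction of one input with a majority of other inputs.*

The next result covers the other end of the curve.

**Theorem 3.** *Let $k$ be sufficiently large, let $k\le N\le2^k$, and put $u=\ln k/\ln\ln N$.*

*(a) For some unit, every set of at most $N$ rules has fidelity at most $\frac12+C\sqrt{\ln(2u)/u}$.*

*(b) If $N\ge\exp((\ln k)^{40})$, every unit has a set of at most $N$ rules with fidelity at least $\frac12+c\sqrt{\ln(2u)/u}$.*

With a polynomial or quasipolynomial number of rules, the worst-case advantage over guessing is thus $O(\ln\ln k/\sqrt{\ln k})$.

## 3. The method in detail

Two lemmas supply the lower bounds and three supply the construction. All proofs are in Appendix A.

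### 3.1. What a rule of given length can detect

Let $I_i(g)$ be the probability that flipping input $i$ changes $g$.

**Lemma 1.** *Let $g$ have at most $N$ rules, where $N\ge1$, and let $m>0$. Put $p=\Pr[g=1]$ and $\psi(p)=p\sqrt{\ln(2N/p)}$, with $\psi(0)=0$.*

*(a) If every rule has length at most $m$, then $\sum_iI_i(g)\le C\sqrt m\,\psi(p)$.*

*(b) If every rule has length greater than $m$, then $I_i(g)\le C\psi(p)/\sqrt m$ for every $i$.*

The function $\psi$ increases on $[0,1]$, so it is at most $\sqrt{\ln(2N)}$. Part (a) limits the response of short rules to a large group of inputs. Part (b) limits the response of long rules to a small group.

### 3.2. Separating the groups

When group sizes are far apart, each rule length is suited to only one group. The rule set then behaves like a disjunction of separate tests, even though its rules may mix inputs from all groups.

**Lemma 2.** *Let $R\ge2$, $J\ge1$ and $h\ge0$ be integers. Suppose a unit has a head of $h$ inputs with arbitrary weights, and groups $j=1,\dots,J$, where group $j$ has $R^j$ inputs of equal weight. Any other inputs have weight zero. Let $Y_0$ be the bias plus the contribution of the head, and let $Y_j$ be the contribution of group $j$. Then every set of at most $N$ rules, $N\ge1$, has error at least*

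$$\mathcal E(Y_0,\dots,Y_J)-CJ(J+h)R^{-1/4}\sqrt{\ln(2N)}.$$

### 3.3. Sampling rules from the weights

A rule cannot give one term more weight than another. A rule set can, however, include one term more often than another. Both constructions draw rules at random so that the probability of firing is proportional to an exponential of the net input, exactly or within constant factors.

**Lemma 3.** *For $0<\eta\le1$, every unit with $k$ inputs has a set of at most $\exp(C\sqrt k/\eta)$ conjunctions with error at most $\eta$.*

**Lemma 4.** *Let $0<\eta\le1$ and $0<\|w\|_\infty\le\eta^3\|w\|_2$. For any bias, the unit has a set of at most $\exp(C\kappa/\eta^3)$ rules with error at most $C\eta$, where*

$$\kappa=\|w\|_1\|w\|_\infty/\|w\|_2^2.$$

### 3.4. Algorithm summary

Given integers $J$ and $R$ with $R^J\ge k$, and a tolerance $\eta$:

1. Discard zero weights. Negate and reorder inputs so that $w_1\ge w_2\ge\cdots>0$.
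2. Divide the positions into windows $W_0=[1,R]$ and $W_j=(R^j,R^{j+1}]$ for $1\le j<J$.
3. Delete each nonempty window $W_j$, $j\ge1$, whose weights have Euclidean norm at most $\eta R^{j/2}w_{R^j}$.
4. Let $Y_j$ be the remaining contribution of $W_j$, with the bias included in $Y_0$. Choose sets $A_j$ attaining $\mathcal E(Y_0,\dots,Y_{J-1})$.
5. Approximate the test $Y_0\in A_0$ by Lemma 3, and the other nonconstant tests by Lemma 4. Return the union of these rule sets.

**Lemma 5.** *If $J\ge1$, $R\ge2$, $R^J\ge k$ and $R^{-1/8}\le\eta\le1$, this construction gives at most $J\exp(C\sqrt R/\eta^4)$ rules with error at most $\varepsilon_{J-1}+CJ\eta$.*

Lemmas 2 and 5 both place the transition at $\ln N\approx\sqrt R$, which is why the exponents in Theorem 1 match.

### 3.5. Variations on the basic problem

#### 3.5.1. A diagnostic for individual units

The same ideas show from the weights whether a particular unit is difficult. Normalize so that $\|w\|_2=1$. Let $a_+$ be the largest number such that the weights of magnitude at least $a_+$ have norm at least $\eta$. Let $a_-$ be the smallest number such that the weights of magnitude at most $a_-$ have norm at least $\eta$. The *trimmed range* is $D_\eta=a_+/a_-$.

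**Theorem 4.** *There is a constant $\eta_0>0$ such that, if $0<\eta\le\eta_0$, $\|w\|_2=1$, $\|w\|_\infty\le\eta^3$ and $|b|\le1$, then*

$$N(f,C\eta)\le\exp(CD_\eta/\eta^3),\qquad N(f,c\eta^2)\ge\tfrac12\exp(c\eta^6D_\eta).$$

Consider a sequence of normalized units with $|b|\le1$ and $\|w\|_\infty\to0$. By Theorem 4, it has polynomial-size rule sets at every fixed positive error if and only if $D_\eta=O(\ln k)$ for every fixed small $\eta$.

#### 3.5.2. Decision trees

The exponential cost disappears when the outcome of one test may select the next.

**Theorem 5.** *For $0<\varepsilon\le1/2$, every unit is approximated with error at most $\varepsilon$ by a decision tree with n-of-m tests and at most $2^{C/\varepsilon^2}k^{C\ln(1/\varepsilon)}$ leaves.*

## 4. Related work

### 4.1. Alexander and Mozer

Alexander and Mozer (1999) optimize Euclidean distance in weight space over a family of templates. They do not bound fidelity or the size of a rule set. The hard unit in Theorem 2 is one of their *augmented* expressions, with a single extra conjunct. Augmentation therefore saves exponentially many flat rules, even when 20% error is allowed.

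### 4.2. Towell, Craven and Shavlik

The method of Towell and Shavlik (1993) clusters weights into groups. Lemma 2 shows that converting the clustered unit into flat symbolic rules can be inherently expensive, already with two groups. Craven and Shavlik (1996) instead extract decision trees with *n*-of-*m* tests. Theorems 1 and 5 separate the two output formats at every fixed error in $(0,1/2)$. They make no claim about the trees found by a particular heuristic.

### 4.3. O'Donnell and Wimmer

The closest earlier size bound that I know is due to O'Donnell and Wimmer (2007). They showed that $2^{\Theta(\sqrt k)}$ conjunctions are necessary and sufficient to approximate majority with small constant error, using random formulas in the style of Talagrand (1996). Lemma 3 adapts that construction to arbitrary weights. Their lower bound does not apply to *n*-of-*m* rules, since majority is itself one such rule.

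### 4.4. Other research

Lemma 1(a) is the argument of Kane (2014) for intersections of halfspaces, with rule length in place of dimension. Part (b) uses the passage from boundary edges to boundary vertices found in O'Donnell, Servedio and Tan (2022). Random halfspaces with carefully estimated tail probabilities, as in Lemma 4, were used in Gaussian space by Nazarov (2003) and by De, Nadimpalli and Servedio (2024). The division of weights into a head and a tail follows Servedio (2007). A logarithmic loss between weighted and unweighted majorities appears in Benjamini, Kalai and Schramm (1999).

Chen, Oliveira and Servedio (2017) proved exponential lower bounds for exact computation of threshold functions by constant-depth monotone circuits of unweighted gates. Their functions have exponentially large weights. The present bounds concern a narrower circuit class, but allow negation and approximation under the uniform distribution. The nonzero weights of the hard units in Theorem 1 differ by factors of only $O(\sqrt k)$.

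De, Diakonikolas, Feldman and Servedio (2014) approximate every unit using integer weights of size $\sqrt k\,(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$. Such an approximation is one rule with repeated terms, so the exclusion of repetition here is essential.

## 5. Conclusion and future directions

For uniform inputs, the worst-case size of a flat *n*-of-*m* description of a unit follows a staircase, with its first drop at 75% fidelity. Above that point, *n*-of-*m* rules improve on conjunctions by at most a constant factor in the logarithm of the size. The obstacle is a wide range of significant weights. This suggests controlling that range during training, or extracting trees when it is large.

Several questions remain. I have not determined the size at the transition points $\varepsilon_J$, the exact values of $\varepsilon_J$ for $J\ge2$, or whether every later step has positive width. Theorem 3(a) is not shown to be tight for polynomial budgets. Ordered rule lists and correlated inputs also require new arguments.

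## Appendix A

### A.1. Preliminaries

Two classical inequalities are used.

**(F1)** (Berry–Esseen; Feller, 1971.) Suppose independent variables each lie within $\mu$ of their means, and their sum has variance $\sigma^2>0$. Then the distribution function of the sum is uniformly within $C\mu/\sigma$ of the normal one with the same mean and variance.

**(F2)** (Erdős, 1945.) If $a\ge1$ weights have magnitude at least $\tau>0$, then $L$ falls in any given interval of length $\ell$ with probability at most $C(1+\ell/\tau)/\sqrt a$.

Four elementary facts will also be needed.

**(F3)** Sort the weights by decreasing magnitude. Suppose $h\ge\eta^{-2}$ and the weights after the first $h$ have norm $\sigma>0$. Then $L$ falls in any interval of length $\eta\sigma$ with probability at most $C\eta$.

If $|w_h|\ge\eta\sigma$, this follows from (F2). Otherwise apply (F1) to the inputs after the first $h$.

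**(F4)** Suppose $Y_j$ is a function of $\xi_j$, with the $\xi_j$ independent. Any disjunction of events, one depending on each $\xi_j$, has error at least $\mathcal E(Y_0,\dots,Y_J)$.

To see this, fix all events but the $j$th. It is optimal for that event to occur exactly when

$$\Pr[f=1,\text{ no other occurs}\mid\xi_j]>\Pr[f=0,\text{ no other occurs}\mid\xi_j].$$

This condition depends only on $Y_j$ and is monotone in it. Replace the events one at a time.

**(F5)** Changing the distribution function of one $Y_j$ uniformly by at most $\delta$ changes $\mathcal E$ by at most $2\delta$. Indeed, with the sets $A_0,\dots,A_J$ and the other variables fixed, the values of $Y_j$ that cause an error form an interval.

**(F6)** Draw $\nu$ independent rules, each firing at $x$ with probability $q$. Suppose that $\nu q\le Ce^{L(x)/\tau}$ if $L(x)<0$, and that $\nu q\ge\frac12e^{L(x)/\tau}$ if $L(x)\ge0$. Then their disjunction errs at $x$ with probability at most $Ce^{-|L(x)|/\tau}$.

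This follows from the union bound and from $(1-q)^\nu\le1/(\nu q)$. If $L$ falls in every interval of length $\tau$ with probability at most $C\eta$, summing over such intervals gives $\mathbb Ee^{-|L|/\tau}\le C\eta$.

Below, weights are taken to be nonnegative, by negating inputs if necessary. Write $\Lambda=\ln(2N)$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

### A.2. Lemma 1

Let the rules have vectors $t_r$, and put $U(x)=\max_r|t_r\cdot x|$. Assume $p>0$. If all lengths are at most $m$, Jensen's inequality gives, for $\lambda>0$,

$$\exp\big(\lambda\,\mathbb E[U\mid g=1]\big)\le 2Ne^{\lambda^2m/2}/p.$$

Optimizing $\lambda$ yields

$$\mathbb E[Ug]\le\sqrt{2m}\,\psi(p).\tag{1}$$

Call an edge of the cube a *boundary edge* if exactly one endpoint is accepted. Add the rules in order, and let $P_r$ be the set of inputs first accepted by rule $r$.

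Consider an edge in a direction $i$ with $t_{r,i}\ne0$. Let $x^+$ and $x^-$ be its endpoints at which that term is true and false. Adding rule $r$ changes the boundary indicator of the edge by at most

$$\mathbf 1\{x^+\in P_r\}-\mathbf 1\{x^-\in P_r\}.$$

The only case needing comment is when $x^-$ alone lies in $P_r$. Then the rule also fires at $x^+$, so $x^+$ was already accepted and the edge leaves the boundary. In directions with $t_{r,i}=0$, no boundary edge is created.

Summing over edges and rules, the number $B$ of boundary edges satisfies

$$2^{-k}B\le2^{-k}\sum_r\sum_{x\in P_r}t_r\cdot x\le\mathbb E[Ug].\tag{2}$$

Since $\sum_iI_i(g)=2^{1-k}B$, part (a) follows.

For (b), first suppose that all lengths lie in $(M,2M]$. Let $x$ be rejected, and suppose that flipping input $i$ makes a rule $t$ fire. Then flipping any false term of $t$ makes it fire. There are two cases.

- If $t$ has at least $M/4$ false terms at $x$, then $x$ meets at least $M/4$ boundary edges. By (2), such $x$ have probability at most $4\mathbb E[Ug]/M$.
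- Otherwise the flipped input is accepted and has $U\ge M/2$. Such $x$ have probability at most $2\mathbb E[Ug]/M$.

Hence $I_i(g)\le12\,\mathbb E[Ug]/M\le C\psi(p)/\sqrt M$, by (1).

In general, divide the rules into classes with $M=m,2m,4m,\dots$. The quantity $I_i$ is subadditive under disjunction, and each class accepts with probability at most $p$. Summing the geometric series proves (b). ∎

### A.3. Lemma 2

*Changing the count in one group.* Take a group of $s$ inputs, a random ordering of it, and independent Binomial$(s,1/2)$ variables $K$ and $K'$. Within the group, let $x$ be $+1$ on exactly the first $K$ inputs, and $x'$ on exactly the first $K'$. Outside it, let $x=x'$ be uniform. Both vectors are uniform. For any Boolean function $g$,

$$\Pr[g(x)\ne g(x')]\le\frac C{\sqrt s}\sum_{i\in\text{group}}I_i(g).\tag{3}$$

To prove this, join $x$ to $x'$ along the ordering. Put $F_r=\Pr[K\le r]$. A given edge of the group's cube between levels $r$ and $r+1$ is used with probability

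$$\frac{2F_r(1-F_r)}{(s-r)\binom sr}.$$

A telescoping sum gives

$$2^{-s}(s-r)\binom sr=\mathbb E[(2K-s)\mathbf 1\{K>r\}]=\mathbb E[(s-2K)\mathbf 1\{K\le r\}].$$

If $r+1>s/2$, then $\mathbb E[2K-s\mid K>r]\ge\mathbb E|2K-s|\ge c\sqrt s$. Otherwise the same bound holds for $\mathbb E[s-2K\mid K\le r]$. The displayed quantity is therefore at least $c\sqrt s\min(F_r,1-F_r)$. So each edge is used with probability at most $C2^{-s}/\sqrt s$. Summing over boundary edges and averaging over the other inputs proves (3).

*Separating the rules.* Generate $x$ and $x'$ in this way, independently in every group. Give them independent heads and identical zero-weight inputs. Regard the head as group 0.

Write $g=g_0\vee\dots\vee g_J$, where $g_j$ contains the rules with lengths in $(R^{j-1/2},R^{j+1/2}]$. Put all shorter rules in $g_0$ and all longer rules in $g_J$.

Switch a group $l\ne j$ from its $x$ value to its $x'$ value. By Lemma 1 and (3), this changes $g_j$ with probability at most

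$$\begin{cases}C\sqrt{\Lambda R^{j+1/2}/R^l}&\text{if }l>j,\\ C\sqrt{\Lambda R^l/R^{j-1/2}}&\text{if }1\le l<j.\end{cases}$$

Both bounds are at most $C\sqrt\Lambda R^{-1/4}$. For $l=0<j$, resampling the head one input at a time gives the bound $Ch\sqrt\Lambda R^{-1/4}$.

Let $z^j$ agree with $x$ on group $j$ and with $x'$ elsewhere. Switch groups one at a time, noting that every intermediate vector is uniform. This gives

$$\Pr\Big[g(x)\ne\bigvee_jg_j(z^j)\Big]\le CJ(J+h)\sqrt\Lambda R^{-1/4}.$$

Now condition on $x'$ and on the orderings. Then $g_0(z^0)$ depends only on the head of $x$, and $g_j(z^j)$ for $j\ge1$ depends only on the count of $x$ in group $j$. These variables are still independent, keep their original distributions, and determine the respective $Y_j$. By (F4), the disjunction has error at least $\mathcal E(Y_0,\dots,Y_J)$. ∎

### A.4. Lemma 3

Sort the weights. Call the first $h=\lceil\sqrt k/\eta\rceil$ inputs the head, and the others the tail. If the tail is empty or has only zero weights, at most $2^h$ conjunctions of positive terms give an exact description.

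Otherwise $h<k$, which implies $h\ge\eta^{-2}$. Let the tail weights have norm $\sigma$ and sum $S\le\sqrt k\sigma$. Put $\tau=\eta\sigma$.

Draw independent subsets $T_1,T_2,\dots$ of the tail, including each $i$ independently with probability $1-e^{-2w_i/\tau}$. All inputs in $T_r$ are true at $x$ with probability

$$q(x)=\exp\big((w_{\rm tail}\cdot x_{\rm tail}-S)/\tau\big).$$

For a head assignment $y$, let $B(y)$ be its contribution plus the bias, and let $P_y$ be the conjunction of its true inputs. If $B(y)\ge S$, include the rule $P_y$. Otherwise include the conjunctions $P_y\wedge T_r$ for

$$r\le\nu(y)=\big\lfloor e^{(S+B(y))/\tau}\big\rfloor.$$

There are at most $2^he^{2S/\tau}\le\exp(C\sqrt k/\eta)$ rules.

Consider an input with head $y$. If $B(y)\ge S$, it is correctly accepted. Otherwise, since $B$ and $\nu$ are monotone, it is accepted exactly when one of $T_1,\dots,T_{\nu(y)}$ is true.

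We have $\nu q\le e^{L/\tau}$. If $L\ge0$, then $S+B(y)\ge0$, so rounding down loses at most a factor of two. By (F3) and (F6), the expected error is at most $C\eta$. Fix a draw that achieves this, and rescale $\eta$. ∎

### A.5. Lemma 4

We may assume that $\eta$ is below a small absolute constant. Discard zero weights, normalize so that $\|w\|_2=1$, and put

$$\mu=\|w\|_\infty,\qquad\lambda=\mu/\eta^2\le\eta.$$

If $|b|>\eta^{-1/2}$, a constant has error at most $\eta$ by Chebyshev's inequality. Assume therefore that $|b|\le\eta^{-1/2}$.

*The random rule.* Choose $v_i\in(0,1/2]$ to satisfy

$$\frac{1-v_i+v_ie^{\lambda}}{1-v_i+v_ie^{-\lambda}}=e^{2w_i/\eta}.$$

This is possible because the left side increases from 1 to $e^\lambda$ on that range, and $2w_i/\eta\le\lambda$. Its logarithm is $\asymp\lambda v_i$, so $v_i\asymp\eta w_i/\mu$. With $V=\sum_iv_i$,

$$\lambda^2V\asymp\kappa/\eta^3.$$

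Since $\kappa\ge1$ and $\eta$ is small, $\lambda\sqrt V\ge1$.

Let $t\in\{0,1\}^k$ have independent entries with means $v_i$. By the choice of $v_i$,

$$\mathbb E_t\,e^{\lambda t\cdot x}=Ze^{w\cdot x/\eta},\qquad Z=\prod_i\sqrt{1+2v_i(1-v_i)(\cosh\lambda-1)}\ge1.$$

*Its probability of firing.* Let $Q_x$ be the law of $t$ reweighted in proportion to $e^{\lambda t\cdot x}$. Under $Q_x$ the entries remain independent. Entry $i$ has mean $v_i^+$ or $v_i^-$ according to the sign of $x_i$, where

$$v_i^\pm=\frac{v_ie^{\pm\lambda}}{1-v_i+v_ie^{\pm\lambda}}.$$

These means lie within a factor $e^\lambda$ of $v_i$ and are at most $3/4$. Hence $t\cdot x$ has variance $\asymp V$ and mean $\theta+a\cdot x$, where

$$\theta=\tfrac12\sum_i(v_i^+-v_i^-)\le C\lambda V,\qquad a_i=\tfrac12(v_i^++v_i^-).$$

Call $x$ *good* if $|a\cdot x|\le\sqrt V$. As $\sum_ia_i^2\le C\eta V$, all but a fraction $C\eta$ of the inputs are good.

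By (F1), the law of $t\cdot x$ under $Q_x$ is within $C/\sqrt V$ of a normal law. Every interval of length $1/\lambda$ therefore has probability at most $C/(\lambda\sqrt V)$. For good $x$, the interval $[\theta,\theta+1/\lambda]$ lies within $2\sqrt V$ of the mean. Since $\lambda$ is small, its probability is at least $c/(\lambda\sqrt V)$.

Undo the reweighting and sum over consecutive intervals. For good $x$ this gives

$$q(x):=\Pr_t[t\cdot x\ge\theta]=Ze^{w\cdot x/\eta}\,\mathbb E_{Q_x}\big[e^{-\lambda t\cdot x}\mathbf 1\{t\cdot x\ge\theta\}\big]\asymp\frac{Ze^{-\lambda\theta}}{\lambda\sqrt V}\,e^{w\cdot x/\eta}.$$

Thus there is a number $A\ge\exp(-C\kappa/\eta^3)$ such that

$$Ae^{w\cdot x/\eta}\le q(x)\le CAe^{w\cdot x/\eta}\qquad\text{for all good }x.$$

*The rule set.* Draw $\nu=\lfloor e^{b/\eta}/A\rfloor\le\exp(C\kappa/\eta^3)$ independent rules $t\cdot x\ge\theta$. If $x$ is good and $L(x)\ge0$, then

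$$e^{b/\eta}/A\ge e^{L(x)/\eta}/q(x)\ge1,$$

so rounding loses at most a factor of two. Hence (F6) applies at good inputs with $\tau=\eta$, and (F1) supplies its interval bound. The expected error is at most $C\eta$. ∎

### A.6. Lemma 5

Carry out the deletions from the last window to the first. Consider $W_j$, with norm $\sigma_j$, and put $a=R^j$. When this window is deleted, the first $a$ inputs are still present.

Given the window's contribution $Y$, the output changes only if the remaining net input lies in a specified interval of length $|Y|$. By (F2), the probability of a change is at most

$$C(1+\sigma_j/w_a)/\sqrt a\le C\eta.$$

In a retained window with $j\ge1$, the largest weight divided by $\sigma_j$ is at most $1/(\eta\sqrt a)\le\eta^3$. The window has at most $aR$ inputs, so its value of $\kappa$ is at most

$$\sqrt{aR}/(\eta\sqrt a)=\sqrt R/\eta.$$

By (F1) and (F5), step 4 finds tests with error at most $\varepsilon_{J-1}+CJ\eta$. Each test is itself a unit on its window. Lemmas 3 and 4 approximate each test with error $C\eta$, using at most $\exp(C\sqrt R/\eta^4)$ rules. Sizes and errors add. ∎

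### A.7. Theorem 1

*The size bounds.* Suppose $\varepsilon>\varepsilon_{J-1}$. Apply Lemma 5 with $R=\lceil k^{1/J}\rceil$ and a sufficiently small fixed $\eta$. This gives $\ln N(k,\varepsilon)=O(k^{1/(2J)})$.

Suppose $\varepsilon<\varepsilon_J$. Fix a net input $Y_0$ on $h$ inputs and numbers $\sigma_j$ such that

$$\mathcal E(Y_0,\sigma_1G_1,\dots,\sigma_JG_J)=\varepsilon+\delta,\qquad\delta>0.$$

Put $R=\lfloor(k/3)^{1/J}\rfloor$, and give the $R^j$ inputs of group $j$ the weight $\sigma_jR^{-j/2}$. For large $k$, the head and groups fit within $k$ inputs. By (F1), (F5) and Lemma 2, error at most $\varepsilon$ requires

$$\delta\le CJR^{-1/2}+CJ(J+h)R^{-1/4}\sqrt\Lambda.$$

Hence $\Lambda=\Omega(\sqrt R)=\Omega(k^{1/(2J)})$.

*The first transition.* Clearly $\varepsilon_0=0$. The sequence is nondecreasing because $\sigma_J=0$ is allowed.

For $J=1$, write the two variables as nondecreasing functions of independent uniform variables $u,v\in(0,1)$. Let $s$ be the infimum of the $r$ for which the output at $(r,r)$ is 1, with $s=1$ if there is none. The output is 1 when $u,v>s$, and 0 when $u,v<s$. The errors of the predictors $u>s$ and $v>s$ therefore sum to $2s(1-s)\le1/2$. By (F4), $\varepsilon_1\le1/4$.

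Conversely, consider the conjunction of $x_1$ with an independent fair event $E$. A predictor that fires whenever $x_1=1$ errs on $\{x_1=1\}\setminus E$. A predictor that ignores $x_1$ errs on half of $E$. In either case the error is at least $1/4$. Taking $Y_0=A(x_1-1)$, $E=\{G_1\ge0\}$ and $A\to\infty$ proves $\varepsilon_1=1/4$.

*The second step is nonempty.* Put $Z=G_1+G_2$ and let $v$ be large. Let the output be $\mathbf 1\{Z\ge z\}$ when $x_1=1$, and $\mathbf 1\{Z\ge2v\}$ when $x_1=-1$. A one-input $Y_0$ realizes this. Put $q=\Pr[Z\ge2v]$ and

$$s=\min\big\{\Pr[v<G_1<v+1]^2,\ \Pr[v+1<G_1<v+2]\Pr[G_2<-v-3]\big\}=e^{-v^2-O(v)}.$$

Choose $z$ so that $p=\Pr[Z\ge z]=\frac12+q-s$. For large $v$, $|z|\le1$.

Let $H=\{G_1>\theta_1\text{ or }G_2>\theta_2\}$ be the Gaussian part of a predictor, where by symmetry $\theta_1\le\theta_2$. There are three possibilities for the test on $Y_0$.

- *It always fires.* The error is $1-(p+q)/2$, which tends to $3/4$.
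- *It never fires.* The error is $(p-q)/2+\Pr[H,Z<z]+\Pr[H^c,Z\ge2v]$. The first of the two probabilities is at least $s$ if $\theta_1<v+1$, and the second is at least $s$ otherwise. So the error is at least $1/4+s/2$.
- *It fires exactly when $x_1=1$.* The error is $(1-p+q-d)/2=1/4+(s-d)/2$, where $d=2\Pr[H,Z\ge2v]-\Pr[H]$.

In the last case, if $\theta_1\ge3v/2$, then $d\le\Pr[H]\le2e^{-9v^2/8}=o(s)$. If $\theta_1<3v/2$, then

$$\Pr[H,Z\ge2v]\le2\Pr[G_1>\theta_1]\,\Pr[Z\ge2v\mid G_1>3v/2]=o(\Pr[H]),$$

so $d\le0$. For large $v$, every predictor thus has error at least $1/4+s/4$. Hence $\varepsilon_2>1/4$.

*An upper bound on $\frac12-\varepsilon_J$.* Call fidelity minus $1/2$ the *advantage*. Take $Y_0=0$ and $Z=J^{-1/2}\sum_jG_j$. A disjunction of half-line tests, with indicator $H$, has advantage $\mathbb E[\operatorname{sign}(Z)H]$.

The function $\mathbb E[H\mid Z=z]$ is nondecreasing. It is therefore a constant plus a positive mixture of increasing step functions. Applying $1-\Phi(|z|)\le\sqrt{\pi/2}\,\varphi(z)$ to each step gives

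$$\mathbb E[\operatorname{sign}(Z)H]\le\sqrt{\pi/2}\ \mathbb E[ZH].$$

By independence, $\mathbb E[G_jH]=\mathbb E[G_j\mathbf 1\{\text{only test }j\text{ fires}\}]$. Hence

$$\mathbb E[ZH]\le J^{-1/2}\,\mathbb E\max_j|G_j|\le\sqrt{2\ln(2J)/J},$$

and so

$$\mathcal E(0,G_1,\dots,G_J)\ge\tfrac12-\sqrt{\pi\ln(2J)/J}.\tag{4}$$

*A lower bound on $\frac12-\varepsilon_J$.* By monotonicity it suffices to treat large $J$. Fix $Y_0$ and the $\sigma_j$, and let $\gamma=\frac12-\mathcal E(Y_0,\sigma_1G_1,\dots,\sigma_JG_J)$. We may assume $\gamma\le\sqrt{\ln J/J}$. Then the $\sigma_j$ are not all zero, so scale to make $Z=\sum_j\sigma_jG_j$ standard normal.

The predictor $Y_0\ge0$ has advantage $\mathbb E|\Phi(Y_0)-\frac12|$. This is also the probability that the target differs from $f_0=\mathbf 1\{Z\ge0\}$. That probability is thus at most $\gamma$, and every disjunction of half-line tests has advantage at most $2\gamma$ for $f_0$.

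The test $G_j\ge0$ has advantage $\arcsin(\sigma_j)/\pi$ for $f_0$, so $\sigma_j\le2\pi\gamma$. The indices with $\sigma_j\ge1/(2\sqrt J)$ carry at least three quarters of the variance. There are consequently at least $cJ/\ln J$ of them.

Choose a set $S$ of $s=\lceil\sqrt J\rceil$ such indices. The partial sum $Z_S=\sum_{j\in S}\sigma_jG_j$ has variance $\rho^2\le C\ln J/\sqrt J$. Define $\theta$ by $1-\Phi(\theta)=1/s$, so that $\theta\ge c\sqrt{\ln J}$. Let $H$ indicate that $G_j>\theta$ for some $j\in S$. Since $\varphi(\theta)\ge\theta/s$,

$$\mathbb E[Z_SH]=\sum_{j\in S}\sigma_j\varphi(\theta)(1-1/s)^{s-1}\ge\frac{\theta}{2e\sqrt J}.$$

Using $2\Phi(z)-1=\sqrt{2/\pi}\,z+O(|z|^3)$, we obtain

$$2\gamma\ge\mathbb E\Big[\Big(2\Phi\big(Z_S/\sqrt{1-\rho^2}\big)-1\Big)H\Big]\ge\frac{c\theta}{\sqrt J}-C\rho^3\ge c\sqrt{\frac{\ln J}J}.\qquad∎$$

### A.8. Theorem 2

The upper bound follows from Lemma 3 and from exact enumeration.

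Let $s\in\{k-1,k-2\}$ be odd, and let $f$ be the conjunction of $x_1$ with the majority of the next $s$ inputs. Its net input can be taken to be $s(x_1-1)+\sum_{i=2}^{s+1}x_i$. If one input is unused, fix it at a value that does not increase the error of the given rule set.

Lemma 2, with $J=h=1$ and the calculation for the first transition in A.7, shows that $N$ rules have error at least

$$\tfrac14-C\sqrt\Lambda\,k^{-1/4}.$$

This proves the claim in Section 1. It also proves the theorem for $\varepsilon_*\le\varepsilon\le1/5$, for any fixed $\varepsilon_*>0$. By monotonicity in $\varepsilon$, it remains to treat $s^{-1/2}\le\varepsilon\le\varepsilon_*$, with $\varepsilon_*$ small.

*Removing long rules.* Put $m=C_1\ln(2N/\varepsilon)$, with $C_1$ large. Let $g_{\rm long}$ consist of the rules longer than $m$, and let $p=\Pr[g_{\rm long}=1]$. Every acceptance with $x_1=-1$ is an error, so $I_1(g_{\rm long})\ge2p-4\varepsilon$.

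If $p>4\varepsilon$, this exceeds $p$, whereas Lemma 1(b) bounds it by $p$. Thus $p\le4\varepsilon$.

Delete the long rules and set $x_1=1$. The resulting function $g'$ differs from majority with probability at most $10\varepsilon$. Each input that it accepts has at most $m$ rejected neighbors.

*Crossing the middle.* Put $d=\lceil C_2\varepsilon\sqrt s\rceil$, with $C_2$ large. For small $\varepsilon_*$ we have $d\le\sqrt s$. Each of the $d$ levels on either side of the middle of the cube then has probability at least $c/\sqrt s$. So $g'$ accepts at most a quarter of one of these lower levels, and at least three quarters of one of these upper levels.

With probability at least $1/2$, a random increasing chain therefore steps from a rejected to an accepted input between those two levels. Given its point at level $r$, the chain's previous point is uniform among $r\ge s/4$ neighbors. Each step thus has probability at most $4m/s$ of being of this kind.

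Hence $1/2\le8dm/s$, so $m\ge c\sqrt k/\varepsilon$. For large $k$ the term $\ln(2/\varepsilon)$ is negligible in comparison, and $\ln N\ge c\sqrt k/\varepsilon$. ∎

### A.9. Theorem 3

(a) We have $u\ge1$, and the claim is trivial if $u<14$. Otherwise put $J=\lfloor u/14\rfloor$ and $R=\lceil(\ln N)^{12}\rceil$. Then $J\le\ln N$ and $\sum_{j\le J}R^j\le2k^{13/14}\le k$.

Use no head, zero bias, and weight $R^{-j/2}$ in group $j$. By Lemma 2, (F1), (F5) and (4), the advantage is at most

$$\sqrt{\pi\ln(2J)/J}+CJR^{-1/2}+CJ^2(\ln N)^{-5/2}\le C\sqrt{\ln(2u)/u}.$$

(b) Put $R=\lfloor\ln N\rfloor$, $J=\max(J_0,\lceil2u\rceil)$ and $\eta=J^{-2}$, where $J_0$ is a large constant. For large $k$ we have $R^J\ge k$ and $J\le\ln k\le(\ln N)^{1/40}$. In particular, $\eta\ge R^{-1/8}$.

Lemma 5 gives at most $J\exp(C(\ln N)^{7/10})\le N$ rules. By Theorem 1, their advantage is at least

$$\tfrac12-\varepsilon_{J-1}-C/J\ge c\sqrt{\ln(2u)/u}.\qquad∎$$

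### A.10. Theorem 4

*Upper bound.* Delete the weights outside $[a_-,a_+]$. They have norm less than $\sqrt2\,\eta$. Conditioning on their contribution and applying (F1) to the rest shows that the output changes with probability at most $C\eta$. The remaining vector $w'$ satisfies $\|w'\|_1\le\|w'\|_2^2/a_-$, so its value of $\kappa$ is at most $D_\eta$. Apply Lemma 4 with $2\eta$ in place of $\eta$.

*Lower bound.* Let $B=\{i:w_i\ge a_+\}$ and $S=\{i:w_i\le a_-\}$. For $A\in\{B,S\}$, form $x^A$ from $x$ by setting each input $i\in A$ to $-1$, independently with probability $r_i=w_i/\|w_A\|_2$. Put $r_i=0$ outside $A$.

The decrease in net input has mean $\|w_A\|_2\ge\eta$ and variance at most $2\eta^3\|w_A\|_2$. It is therefore at least $\eta/2$, except with probability $8\eta^2$. By (F1), $\Pr[0\le L<\eta/2]\ge c\eta$. So, with probability at least $c_1\eta$,

$$f(x)=1,\qquad f(x^B)=f(x^S)=0.\tag{5}$$

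Let $M_i(y)=\prod_{l\le i}(1-r_ly_l)$, which is a martingale under the uniform distribution. The density of $x^A$ is $M_k$, and $\mathbb EM_k^2=\prod_l(1+r_l^2)\le e$. By the Cauchy–Schwarz inequality, a rule set $g$ with error $\varepsilon$ errs at $x^A$ with probability at most $\sqrt{e\varepsilon}$. If $\varepsilon\le c\eta^2$ with $c$ small, then (5) holds for $g$ with probability at least $c_1\eta/2$.

For any Boolean function $g'$ and any $\Gamma>1$,

$$\Pr[g'(x)\ne g'(x^A)]\le\frac e\Gamma+\Gamma\sum_ir_iI_i(g').\tag{6}$$

Indeed, the Cauchy–Schwarz inequality and Doob's maximal inequality give $\Pr[\max_iM_i(x^A)>\Gamma]\le e/\Gamma$. Now process the inputs in order. Before step $i$ the current vector has density $M_{i-1}$. The probability that this density is at most $\Gamma$ and step $i$ changes $g'$ is at most $\Gamma r_iI_i(g')$. This proves (6).

Divide $g$ into short and long rules at length $m=1/(a_+a_-)$. If (5) holds for $g$, then either $g_{\rm long}(x)\ne g_{\rm long}(x^B)$ or $g_{\rm short}(x)\ne g_{\rm short}(x^S)$.

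For $A=B$ we have $\sum_ir_i\le1/a_+$. For $A=S$ we have $r_i\le a_-/\eta$. By Lemma 1, the sum in (6) is at most $C\eta^{-1}\sqrt{\Lambda/D_\eta}$ in both cases. Taking $\Gamma=8e/(c_1\eta)$ gives

$$c_1\eta/4\le C\eta^{-2}\sqrt{\Lambda/D_\eta}.$$

Hence $\Lambda\ge c\eta^6D_\eta$. ∎

### A.11. Theorem 5

Put $\eta=c\varepsilon$. The tree first reads the $h=\lceil\eta^{-2}\rceil$ inputs of largest weight, or all inputs if there are fewer. If no nonzero weight remains, it knows the output. Otherwise scale the tail to have norm 1.

Write the tail weights in binary as $\sum_{p=0}^{P-1}2^{-p}t_p$, with 0/1 vectors $t_p$, plus a remainder whose entries sum to at most $\eta$. This needs $P\le C\ln(k/\eta)$. Put $V_p=2^{-p}t_p\cdot x$. Then $\mathbb E\sum_pV_p^2\le1$, so $\|V\|_2\le\eta^{-1/2}$ except with probability $\eta$.

Round each $V_p$ to an independently and uniformly shifted grid of spacing $\eta/\sqrt P$. The rounding errors are centered and uniform, and are independent of one another and of $x$. Their sum has standard deviation at most $\eta$. By (F3), thresholding the rounded net input gives expected error at most $C\eta$. Fix shifts that achieve this.

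A volume comparison shows that at most $(C\eta^{-3/2})^P$ grid cells meet the ball $\|V\|_2\le\eta^{-1/2}$. The tree locates $V_0,V_1,\dots$ in turn by threshold tests on $t_p\cdot x$, each of which is an *n*-of-*m* test. It stops with an arbitrary answer as soon as no cell meeting the ball remains possible.

The total error is at most $C\eta\le\varepsilon$. The number of leaves is at most

$$2^h\cdot CP\,(C\eta^{-3/2})^P\le2^{C/\varepsilon^2}k^{C\ln(1/\varepsilon)}.\qquad∎$$
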